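# Efficiency Bounds for Program Evaluation Beyond Root-$n$ Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting $s$ out of $p$ controls costs nothing to first order when $s\log p$ is negligible relative to $\sqrt n$. We find its exact cost when it is not. For very many controls, estimating a function-valued treatment effect is asymptotically the problem of estimating a Gaussian shift that is contaminated by an unknown bias. The Gaussian part is the usual efficient process. The bias ranges over an explicit convex set scaled by $s\log p/n$. We construct an estimator whose bias stays in this set, and we show that every point of the set can be hidden in the data. This gives the shortest honest intervals, constants included, for average, local average and local quantile treatment effects. In a Gaussian design with moderately many controls, the same formula holds with $\log p$ replaced by $(2/\pi)\log(p/s^2)$.

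*Keywords:* efficiency bound, honest inference, model selection, local average and quantile treatment effects, functional response data.

## 1. Introduction

A program evaluation usually has more candidate controls than it can use. Belloni, Chernozhukov, Fernández-Val and Hansen (2017; BCFH below) showed that the search among them can be free. Suppose that $s$ of the $p$ controls approximate the propensity score and the outcome regressions, and that $s^2\log^2(p\vee n)\log^2 n/n\to0$. Then estimators built on orthogonal scores behave as if these functions were known. They attain the bound of Hahn (1998) and deliver honest bands for whole curves of effects.

In a given study, however, $s\log p/\sqrt n$ is a number, and often not a small one. Choosing 5 of 5,000 controls with 1,000 observations makes it 1.35. Some bias of order $s\log p/n$ is known to be unavoidable. An order of magnitude does not say how much to widen an interval, or which estimator is best. This paper gives the efficiency theory that answers both questions.

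The *first main contribution* is an exact bound for very many controls, meaning $\log n=o(\log p)$. Put $H=s\log p$, and let $\mathrm{cv}_\alpha(B)$ be the $1-\alpha$ quantile of $|N(B,1)|$. The shortest honest fixed-length interval has half-length asymptotic to

$$\frac{\sigma}{\sqrt n}\,\mathrm{cv}_\alpha\!\Big(\frac{\kappa H}{\sigma\sqrt n}\Big),\tag{1.1}$$

where $\sigma^2$ is the usual efficiency bound and $\kappa$ is a second information constant. For the average treatment effect, with propensity score $m(x)$ and conditional outcome variances $\sigma_z^2(x)$,

$$\kappa^2=\operatorname*{ess\,sup}_x\Big\{\frac{1-m(x)}{m(x)^2}\,\sigma_1^2(x)+\frac{m(x)}{(1-m(x))^2}\,\sigma_0^2(x)\Big\}.\tag{1.2}$$

For example, if $\kappa=\sigma$ and $H=\sqrt n$, the critical value 1.96 becomes 2.65, and no method does better. Formula (1.1) holds from $H\asymp\sqrt n$ up to $H=n^{1-c}$. It follows from a limit theory for the entire reduced-form process, so it covers endogenous treatments, heterogeneous effects and function-valued outcomes. The upper bound applies to any class of propensity scores with entropy $H$, and it needs no sparsity of the outcome regressions.

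The *second main contribution* treats the opposite end of the scale, where $p/s^2\to\infty$ but $p=s^{2+o(1)}$. In a Gaussian design we prove (1.1) with

$$H=\tfrac{2}{\pi}\,s\log(p/s^2).\tag{1.3}$$

Neither thresholding nor the usual comparison with pure noise produces this constant. It comes from an extremal problem for analytic functions on a half-disc.

Two limitations should be stated. We do not determine the sharp constant between these two ranges of $p$. Also, the general estimator enumerates candidate models, so it is a benchmark rather than a fast algorithm.

**Links to the literature.** Lower bounds of order $n^{-1/2}+s\log p/n$ are due to Ren, Sun, Zhang and Zhou (2015), Cai and Guo (2017), and Javanmard and Montanari (2018). Wüthrich and Zhu (2023) document the bias of Lasso-based inference. Wang and Shah (2024) and Liu, Wang and Wang (2023) obtain root-$n$ inference when only one nuisance function is very sparse, and the latter leave lower bounds with tight constants open. For black-box learners in the partially linear model, Gu, Yin, Cai and Fan (2026), Gu (2026), and Hu and Simchi-Levi (2026) determine minimax risks up to constant factors. The order $s\log(p/s^2)$ appears in Collier, Comminges and Tsybakov (2017). To our knowledge, neither the limit problem nor either sharp constant was known.

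Intervals of the form (1.1) are familiar from Donoho (1994) and Armstrong and Kolesár (2018). There the bias bound comes from a convex restriction on magnitudes. Here it comes from what the data fail to reveal. Our estimator combines the sequential one-step construction (Luedtke and van der Laan, 2016) with defensive forecasting (Vovk, Takemura and Shafer, 2005). Our first lower bound uses sparse mixtures in the manner of Ingster (1997), together with the omitted variable formula studied by Chernozhukov, Cinelli, Newey, Sharma and Syrgkanis (2021). The second pairs convex duality with complex analysis, as Polyanskiy and Wu (2019) do for other functionals.

**Plan of the Paper.** Section 2 defines the parameters and the bias set. Section 3 describes the estimator. Sections 4 and 5 state the two sets of results. The appendices contain all proofs.

## 2. The Treatment Effects Setting and the Bias Set

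### 2.1. Observables and Reduced Form Parameters

We observe $n$ i.i.d. copies of $W=(X,Z,D,Y)\sim P$. The instrument $Z$ and the treatment $D$ are binary, and $D=Z$ in the exogenous case. Let $V_u=v_u(D,Y)\in[0,1]$, $u\in\mathcal U$, be a family of outcomes, such as $Y$, $D$ and the indicators $1(D=d)1(Y\le y)$. Define

$$m(z,x)=P(Z=z\mid X=x),\qquad g_u(z,x)=E[V_u\mid Z=z,X=x].$$

The reduced form is $\rho(t)=E\,g_u(z,X)$, indexed by $t=(u,z)\in T=\mathcal U\times\{0,1\}$. Its orthogonal score is

$$\psi_t(W;m,g)=g_u(z,X)+\frac{1(Z=z)\{V_u-g_u(z,X)\}}{m(z,X)}.$$

We write $\psi$ for the score at the true functions, $\rho^*$ for its sample mean, and $\mathbb G_P$ for the centered Gaussian process with its covariance.

### 2.2. The Bias Set

For a finitely supported $a\in\mathbb R^T$, put $V_z^a=\sum_u a(u,z)V_u$ and

$$\kappa_P(a,x)^2=m(0,x)m(1,x)\sum_{z=0}^1\frac{\operatorname{Var}(V^a_z\mid Z=z,X=x)}{m(z,x)^3},\qquad \kappa_P(a)=\operatorname*{ess\,sup}\kappa_P(a,X).$$

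**Definition 2.1 (Bias Set).** $\mathcal B_P=\{b\in\mathbb R^T:\ a'b\le\kappa_P(a)\text{ for all finitely supported }a\}$.

Since $\kappa_P$ is a seminorm, $\mathcal B_P$ is convex and symmetric. By the Hahn–Banach theorem its support function is $\kappa_P$.

### 2.3. Target Structural Parameters

The targets are smooth functionals $\Delta_q=\phi_q(\rho)$, $q\in\mathcal Q$, with derivatives $x\mapsto a_q'x$. In the leading cases $V_1^{a_q}=-V_0^{a_q}=\tilde Y$, so $\kappa_P(a_q)$ is given by (1.2) applied to $\tilde Y$:

| Target | $\tilde Y$ |
|---|---|
| Average effect (ATE) | $Y$ |
| Local average effect (LATE) | $(Y-\Delta D)/\pi_c$ |
| Local quantile effect (LQTE) at level $q$ | $\{q-1(Y\le y_D)\}/\{\pi_c f_D(y_D)\}$ |

Here $\pi_c$ is the share of compliers, and $y_d$ and $f_d$ are the $q$-quantile and the density of their potential outcome under treatment $d$.

## 3. Estimation of Reduced-Form and Structural Parameters

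### 3.1. First Step: Pilot Fits and a List of Propensity Scores

Set aside $n_0=o(n)$ observations. Use them to compute pilots $\tilde m\in[c,1-c]$, $\tilde g_u\in[0,1]$ and $\hat\kappa(a)\ge0$. Number the other observations $i=1,\dots,N$. Let $\delta_n$ and $\eta_n$ be the tolerances in Assumption 4.2 below.

Let $\mathcal M$ be a finite list of candidate propensity scores. Truncate each $\mu\in\mathcal M$ pointwise to $[\tilde m-\delta_n,\tilde m+\delta_n]$. Let $T_n=\mathcal U_n\times\{0,1\}$, where $\mathcal U_n$ is a minimal $1/n$-net of $\mathcal U$. Let $\mathcal A$ consist of all $a\in\mathbb R^{T_n}$ with $\|a\|_1\le1$ whose entries are multiples of $1/(2\lceil\log n\rceil)$.

### 3.2. Second Step: Sequential Estimation of the Reduced Form

**Algorithm 3.1.** Start from uniform probability weights $w_1$ on $\mathcal M\times\mathcal A$. For $i=1,\dots,N$:

1. Set $\hat m_i(z)=\sum_{\mu,a}w_i(\mu,a)\,\mu(z,X_i)$.

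2. For $(u,z)\in T_n$, set $\hat g_{iu}(z)=\tilde g_u(z,X_i)+\delta_n\operatorname{sign}S_i(u,z)$, where
$$S_i(u,z)=\sum_{\mu,a}w_i(\mu,a)\,\frac{a(u,z)\{\mu(z,X_i)-\hat m_i(z)\}}{\hat\kappa(a)+\eta_n}.$$

3. Update $w_{i+1}\propto w_iF_i$, where
$$F_i(\mu,a)=\frac{\mu(Z_i,X_i)}{\hat m_i(Z_i)}\{1+G_i(\mu,a)\},\qquad G_i(\mu,a)=\frac{a'\{\psi(W_i;\hat m_i,\hat g_i)-\psi(W_i;\mu,\hat g_i)\}}{\hat\kappa(a)+\eta_n}.$$

Return $\hat\rho=N^{-1}\sum_i\psi(W_i;\hat m_i,\hat g_i)$, extended from $T_n$ to $T$ by nearest neighbors.

A pair $(\mu,a)$ gains weight when $\mu$ predicts the instrument well. It also gains weight when, according to $\mu$, the estimate is drifting upward in direction $a$. Step 2 adjusts the outcome fit to stop that drift.

The bias of $\hat\rho$ may be correlated with its sampling error. A small randomization removes this dependence.

**Algorithm 3.2.** Choose a finite $T'\subset T$ and $M>0$, and draw $h\sim N(0,M^2I_{T'})$. Put $\tilde\psi=\psi(\cdot\,;\tilde m,\tilde g)$. Keep observation $i$ with probability $\exp\{(h'\tilde\psi(W_i)-2\|h\|_1/c)/\sqrt n\}$. Run Algorithm 3.1 on the first $N-\lceil\sqrt n/\eta_n\rceil$ kept observations, and give every other observation the score $\tilde\psi(W_i)$. Return the average $\hat\rho^\dagger$ of all $N$ scores.

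### 3.3. Third Step: Structural Parameters

Estimate $\Delta_q$ by $\phi_q(\hat\rho)$ or by $\phi_q(\hat\rho^\dagger)$.

## 4. Theory: The Exact Efficiency Bound

Throughout, $H=H_n$ satisfies

$$H/\sqrt n\to\tau\in(0,\infty],\qquad H\le n^{1-c}.\tag{4.1}$$

The following conditions hold uniformly over $P$ in a class $\mathcal P_n$.

**Assumption 4.1 (Basic Assumptions).** (i) $m(z,X)\ge c$ for $z=0,1$. (ii) $(\mathcal U,d_{\mathcal U})$ is a compact metric space and $v_u(d,y)$ is jointly measurable. The covering numbers of $\mathcal U$ and the uniform $L^2$ covering numbers of $\{v_u\}$ are at most $(C/\epsilon)^C$. (iii) $E[(V_u-V_{u'})^2\mid Z,X]\le C\,d_{\mathcal U}(u,u')^2$.

**Assumption 4.2 (Entropy and Pilots).** (i) $\log|\mathcal M|\le(1+o(1))H$, and some $m^\circ\in\mathcal M$ has $E|m^\circ(1,X)-m(1,X)|\le r_n$. (ii) With probability $1-o(1)$, the pilots $\tilde m$ and $\tilde g_u$ are within $\delta_n$ of $m$ and $g_u$ at $X_1,\dots,X_N$, for all $u$ and $z$, and $|\hat\kappa(a)-\kappa_P(a)|\le\eta_n/2$ whenever $\|a\|_1\le1$. (iii) $\delta_n^2\log n\to0$, $\delta_nr_n=o(H/n)$, and $\max(\delta_n^{1/5},1/\log n)\le\eta_n\to0$.

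**Comment 4.1.** Consider the $s$-sparse logistic model with a bounded dictionary of $p$ terms and coefficients bounded by $n$. Rounding the coefficients to multiples of $n^{-3}$ gives $\log|\mathcal M|\le s\log p+O(s\log n)$. So we may take $H=s\log p$ when $\log n=o(\log p)$.

Part (ii) is a uniform consistency condition like the one in Assumption 4.2 of BCFH. Suppose $\tau<\infty$ and the regressions are exactly sparse. A pilot with the usual Lasso $\ell_1$ error $s\sqrt{\log p/n_0}$ then has squared uniform error of order $n/(n_0\log p)$, which suffices if $n_0/n\to0$ slowly. For indicator outcomes, $\kappa_P(a,x)$ is a known function of $m$ and $g$, so $\hat\kappa$ can be its plug-in maximum over the support of $X$.

**Theorem 4.1 (The Bias Lies in the Bias Set).** *Under Assumptions 4.1 and 4.2, there are random elements $b_n\in\mathcal B_P$ such that*

$$\hat\rho=\rho^*+\frac Hn\,\{b_n+o_P(1)\}\quad\text{in }\ell^\infty(T),\ \text{uniformly in }P\in\mathcal P_n.$$

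**Theorem 4.2 (Gaussian Limit with Bounded Bias).** *Suppose also that $\tau<\infty$. Let $M\to\infty$ and let $T'$ become dense in $T$, both slowly enough. Then*

$$\limsup_n\ \sup_{P\in\mathcal P_n}\ \sup_{L\in\mathrm{BL}_1}\Big\{E_PL\big(\sqrt n(\hat\rho^\dagger-\rho)\big)-\max_{b\in\mathcal B_P}EL(\mathbb G_P+\tau b)\Big\}\le0.$$

We next show that no smaller set will do. As usual, the bound is local. Fix any law $P_0$ of $W_0=(X_0,Z,D,Y)$ that satisfies Assumption 4.1, with $X_0$ Euclidean and propensity score $m_0$. Let $A_1,A_2,\dots$ be the cells of a refining sequence of finite partitions that generates the Borel sets. If $X_0$ takes finitely many values, let the cells be those values.

Add controls $\xi_1,\dots,\xi_J\in\{\pm1\}$ and put $X=(X_0,\xi)$. The dictionary $f(X)$ has $p$ terms: $\operatorname{logit}m_0(1,X_0)$, the dummies $1(X_0\in A_l)$ for $l\le\log n$, and the products of these dummies with the $\xi_j$. Assume $s\to\infty$ and $\log n=o(\log p)$, and set $H=s\log p$.

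Let $\mathcal P_n(P_0)$ contain the laws of $W$ with two properties:

- The law of $X_0$ and the conditional law of $(Z,D,Y)$ given $X$ have densities within $(H/n)^{1/3}$ of one, relative to their counterparts under $P_0$.
- $m(1,\cdot)$ is within $L^2(P)$ distance $(H/n)\log n$ of a logistic model in $f$ with at most $s$ nonzero coefficients, each bounded by $n$.

This class satisfies Assumptions 4.1 and 4.2, with pilots taken from $P_0$. For a bounded $h$ with $E_0h(W_0)=0$, let $P_h$ be the law under which $W_0$ has density $1+h/\sqrt n$ relative to $P_0$ and the $\xi_j$ are independent fair signs.

**Theorem 4.3 (Every Point of the Bias Set Can Be Hidden).** *For every such $h$ and every $b\in\mathcal B_{P_0}$, there are priors $\Pi_n$ on $\mathcal P_n(P_0)$ such that*

$$\Big\|\int P^{\otimes n}\,d\Pi_n(P)-P_h^{\otimes n}\Big\|_{\rm TV}\to0,\qquad \rho(P)=\rho(P_h)+\frac Hn\{b+o(1)\}$$

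*in $\ell^\infty(T)$, uniformly on the support of $\Pi_n$. If $X_0$ takes finitely many values, then on that support every $g_u(z,\cdot)$ is also within $L^2(P)$ distance $(H/n)\log n$ of an $s$-sparse linear combination of $f$.*

The last sentence shows that sparsity of the whole continuum of outcome regressions, which Theorem 4.1 does not use, would not improve the bound.

**Assumption 4.3 (Smooth Functionals).** There are finitely supported $a_q=a_{q,P}$ with $\|a_q\|_1\le C$ such that
$$\sup_q\big|(n/H)\{\phi_q(\rho+Hx_n/n)-\phi_q(\rho)\}-a_q'x_n\big|\to0$$
along every sequence $P_n\in\mathcal P_n$, whenever $x_n$ converges uniformly to a continuous limit.

This is the form of uniform Hadamard differentiability that we need; compare Assumption 4.3 of BCFH.

**Corollary 4.1 (Honest Bands).** *Let Assumptions 4.1–4.3 hold, and let $c_P$ be the $1-\alpha$ quantile of $\sup_q|a_q'\mathbb G_P|$. For every $\epsilon>0$, the band*

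$$\phi_q(\hat\rho)\pm\big[c_P/\sqrt n+\{\kappa_P(a_q)+\epsilon\}H/n\big]$$

*covers all $\Delta_q$ with probability at least $1-\alpha-o(1)$, uniformly in $P\in\mathcal P_n$. The same holds with uniformly consistent estimates of $c_P$ and $\kappa_P(a_q)$.*

For a scalar target $\Delta$, let $\mathcal L_n(\mathcal P)$ be the infimum of those $r$ for which some possibly randomized estimator has $P(|\hat\Delta-\Delta|\le r)\ge1-\alpha$ for all $P\in\mathcal P$.

**Corollary 4.2 (Exact Efficiency Bounds).** *Let $0<\alpha<1/2$. Let a scalar $\Delta$ satisfy Assumption 4.3 on $\mathcal P_n(P_0)$ with a fixed derivative $a$, and suppose that $\sigma^2=\operatorname{Var}_{P_0}(a'\psi)$ and $\kappa=\kappa_{P_0}(a)$ are positive.*

*(a) $\mathcal L_n(\mathcal P_n(P_0))$ is asymptotic to (1.1).*

*(b) Any interval with coverage $1-\alpha$ over $\mathcal P_n(P_0)$ has length at least $(2\kappa-o(1))H/n$ with probability at least $1-2\alpha-o(1)$ under $P_0$ itself.*

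*(c) Let $\tau<\infty$, and let $L$ be a continuous seminorm on $\ell^\infty(T)$. As $K\to\infty$, the upper and lower limits in $n$ of*
$$\inf_{\tilde\rho}\ \sup_{P\in\mathcal P_n(P_0)}E_P\big[L(\sqrt n(\tilde\rho-\rho))\wedge K\big]$$
*both tend to $\max_{b\in\mathcal B_{P_0}}EL(\mathbb G_{P_0}+\tau b)$.*

**Comment 4.2.** By (b), the cost is paid even when none of the added controls matters. When $\tau=\infty$, part (b) also shows that the band of Corollary 4.1 has, as $\epsilon\downarrow0$, the smallest possible width at every $q$ at once. The constants $\sigma$ and $\kappa$ behave differently: $\sigma^2$ is an average over $X$, while $\kappa^2$ is a supremum. A small stratum with poor overlap can leave the standard error almost unchanged and still determine the bias.

## 5. Theory: Moderately Many Controls

Let $D=Z$ be a fair coin, put $\bar Z=2Z-1$, and suppose

$$Y=\theta\bar Z/2+U,\qquad X=\beta U+\gamma\bar Z+\xi,\tag{5.1}$$

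where $Z$, $U\sim N(0,1)$ and $\xi\sim N(0,I_p)$ are independent. Let $\mathcal G_n$ contain these laws with $\theta\in\mathbb R$, at most $s$ nonzero pairs $(\beta_j,\gamma_j)$, and $\|\beta\|^2+\|\gamma\|^2\le(H/n)^{2/3}$.

The propensity score is logistic with index $2\gamma'(I+\beta\beta')^{-1}X$. The outcome regression is $\theta\bar Z/2+\beta'(X-\gamma\bar Z)/(1+\|\beta\|^2)$. Both involve at most $s$ controls, and the ATE is

$$\Delta=\theta-\frac{2\beta'\gamma}{1+\|\beta\|^2}.$$

At $\beta=\gamma=0$, Hahn's bound and (1.2) give $\sigma=\kappa=2$.

**Theorem 5.1 (The Constant $2/\pi$).** *Let $R=\log(p/s^2)\to\infty$ with $R=o(\log s)$, and let $H=2sR/\pi$ satisfy (4.1). For $0<\alpha<1/2$,*

$$\mathcal L_n(\mathcal G_n)\sim\frac2{\sqrt n}\,\mathrm{cv}_\alpha\Big(\frac2\pi\,\frac{s\log(p/s^2)}{\sqrt n}\Big).$$

**Comment 5.1.** The estimator in the proof adds up one transformation of $2p$ marginal statistics, so it involves no search over models. Thresholding these statistics leads to the constant 1 in place of $2/\pi$. A chi-square comparison with pure noise leads to $1/2$. The lower bound improves on $1/2$ because a group of $s$ controls can be imitated by $o(s)$ controls of other strengths, even when it can be told apart from noise.

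## Appendix A. Notation

Constants $c$ and $C$ may change from line to line. Stochastic orders are uniform over the class in question. $\mathrm{BL}_1$ is the set of 1-Lipschitz maps from $\ell^\infty(T)$ to $[0,1]$, and expectations are outer expectations where necessary. The coordinate vectors of $\mathbb R^T$ are $e_t$.

We use Theorem B.1 of BCFH in the following form. Consider jointly measurable, uniformly bounded functions that are indexed by a compact metric space and may depend on $P$. Suppose they have polynomial uniform covering numbers and are $L^2(P)$-Lipschitz in the index, uniformly in $P$. Then their empirical process is asymptotically equicontinuous and converges to the corresponding Gaussian process in the bounded Lipschitz metric, uniformly in $P$. The expected modulus of continuity of the limit vanishes uniformly in $P$.

Under Assumption 4.1, $g_u(z,x)$ is Lipschitz in $u$, so this result applies to $\psi$. The same assumption gives

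$$\kappa_P(a)\le C\|a\|_1,\qquad\kappa_P(e_{u,z}-e_{u',z})\le C\,d_{\mathcal U}(u,u').\tag{A.1}$$

Hence all the sets $\mathcal B_P$ lie in one compact set of Lipschitz functions.

## Appendix B. Key Tools: An Extremal Problem for Gaussian Mixtures

Here $y\sim N(\mu,1)$, and norms and inner products are those of $L^2(N(0,1))$. We use the elementary facts that $|\operatorname{Re}\arctan w|<\pi/4$ for $|w|<1$, and

$$\operatorname{Re}\arctan w=\tfrac12\arctan\frac{2\operatorname{Re}w}{1-|w|^2}\ \ge\ \arctan\operatorname{Re}w\qquad(|w|<1,\ \operatorname{Re}w\ge0).\tag{B.1}$$

**Lemma B.1.** *For each $k\in(0,\pi/4)$ there is $C$ with the following property. For every $A\ge1$ there is a real function $\chi$ such that, for all $\mu$ and $y$,*

$$|E_\mu\chi-(\mu^2/2-A)_+|\le C\sqrt A,\qquad\|\chi\|\le Ce^{-kA},\qquad|\chi(y)-y^2/2|\le e^{CA}.$$

*Proof.* **Step 1 (A rational function).** We find $r\in(3/4,1)$ and a real rational function $\varphi$, bounded at infinity and with its only pole at $-1/2$, such that

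$$\varphi(0)=0,\quad\varphi'(0)=1,\quad\operatorname{Re}\varphi\ge0\text{ on }i\mathbb R,\quad\operatorname{Re}\varphi\ge k\text{ on }|\lambda|=r.$$

Continue $\arctan w$ from the right half-plane to $|w|>1$ by $\pi/2-\arctan(1/w)$. Its real part there exceeds $\pi/4$. For a small $\epsilon>0$, put $r=1-\epsilon$, $r'=r(1-2\epsilon)$ and $w=\lambda/(r'+\epsilon\lambda)$. Then $|1/w|\le1-\epsilon$ for $|\lambda|\ge r$, and $\operatorname{Re}(1/w)\ge\epsilon$ for $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$. So $\varphi_1=r'\arctan w$ is analytic near

$$\mathcal K=\{\operatorname{Re}\lambda\ge0\}\cup\{|\lambda|\ge r\}\cup\{\infty\}.$$

It has $\varphi_1(0)=0$, $\varphi_1'(0)=1$, and $\operatorname{Re}\varphi_1\ge r'\pi/4>k$ on $|\lambda|=r$.

Let $v=\lambda/(1+2\lambda)$. On $i\mathbb R$ we have $\operatorname{Re}\varphi_1\ge c|v|^2$. This follows from (B.1) near zero, and from positivity and compactness elsewhere. Write $\varphi_1=v+v^2\varphi_2$ with $\varphi_2$ analytic near $\mathcal K$. The complement of $\mathcal K$ is a half-disc containing $-1/2$, so $v(\mathcal K)$ is compact with connected complement. By Runge's theorem, $\varphi_2$ is a uniform limit on $\mathcal K$ of polynomials in $v$, which can be taken real by symmetry. Replacing $\varphi_2$ by a close enough polynomial gives $\varphi$.

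**Step 2 (The function $\chi$).** For $|\lambda|<1$, let $\chi_\lambda(y)=(1+\lambda)^{-1/2}\exp\{\lambda y^2/(2+2\lambda)\}$. Gaussian integration gives $E_\mu\chi_\lambda=e^{\lambda\mu^2/2}$ and $\|\chi_\lambda\|^2=(1-|\lambda|^2)^{-1/2}$. Define

$$\chi(y)=\frac1{2\pi i}\oint_{|\lambda|=r}\chi_\lambda(y)\,e^{-A\varphi(\lambda)}\,\frac{d\lambda}{\lambda^2}.$$

The bound on $\|\chi\|$ is immediate. The residue at zero is $(y^2-1)/2-A$. The rest of $\chi$ is the integral over $|\lambda+1/2|=1/4$, where $|\chi_\lambda|\le2$. This proves the third bound.

For the first bound, put $x=\mu^2/2$. Take expectations and open the contour to the line $\operatorname{Re}\lambda=1$. On that line, the same integral with $\lambda$ in place of $\varphi(\lambda)$ equals $(x-A)_+$. The difference of the two integrands is regular at zero, so the line can be moved to $i\mathbb R$. There $\operatorname{Re}\varphi\ge0$ and $|\varphi(i\omega)-i\omega|\le C\omega^2$. Hence

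$$|E_\mu\chi-(x-A)_+|\le\int\min(2,CA\omega^2)\,\omega^{-2}\,d\omega\le C\sqrt A.\qquad\blacksquare$$

Let $K_\mu(y)=e^{-\mu^2/2}\cosh(\mu y)$. This is the density of $\frac12N(\mu,1)+\frac12N(-\mu,1)$ relative to $N(0,1)$.

**Lemma B.2.** *Fix $\epsilon\in(0,1)$ and let $\mu_R^2/2=(1-\epsilon)2R/\pi$. There are finitely supported signed measures $\nu_R$ on $[0,\infty)$ such that, as $R\to\infty$,*

$$\int(1+\mu^2)\,d|\nu_R|\to0,\qquad\Big\|K_{\mu_R}-\int K_\mu\,d\nu_R\Big\|=o(e^{R/2}).$$

*Proof.* **Step 1 (An analytic bound).** Suppose $\|\chi\|\le e^{-R/2}$ and $|\langle\chi,K_\mu\rangle|\le1+\mu^2$ for all $\mu$. We show that $|\langle\chi,K_{\mu_R}\rangle|\le\vartheta_R$, where $\vartheta_R\to0$ does not depend on $\chi$.

The Hermite expansion of $K_\mu$ gives $F(x):=\langle\chi,K_{\sqrt{2x}}\rangle=\sum_jf_jx^j/j!$, with

$$|f_j|\le e^{-R/2}\,2^jj!/\sqrt{(2j)!}\le e^{-R/2}\sqrt{2j+1}.$$

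The Laplace transform $\hat F$ is analytic for $\operatorname{Re}\lambda>0$, because $|F(x)|\le1+2x$. It continues to $|\lambda|>1$ as $\sum_jf_j\lambda^{-j-1}$. Therefore $F(x)=(2\pi i)^{-1}\oint e^{\lambda x}\hat F(\lambda)\,d\lambda$ for any contour around the closed left half of the unit disc.

Fix $t\in(0,1)$, and consider the disc with center $t^2$ and radius $r=1+2t^2$. On its boundary, $|\hat F|\le C_te^{-R/2}$. On its closed right half, $|\hat F|\le C_t$. In this half-disc, the harmonic measure of the arc is $(4/\pi)\operatorname{Re}\arctan\{(\lambda-t^2)/r\}$. The maximum principle for $\log|\hat F|$ and (B.1) give

$$|\hat F|\le C_t\exp\{-(2R/\pi)\arctan t\}$$

on the chord $\operatorname{Re}\lambda=t^2+rt$. The same bound holds on the circle. Integrating over the chord and the arc to its left yields

$$|F(x)|\le C_t\exp\{(t^2+rt)x-(2R/\pi)\arctan t\}.$$

Since $(t^2+rt)/\arctan t\to1$ as $t\to0$, a small fixed $t$ proves the claim.

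**Step 2 (Duality).** Consider the functions $\int K_\mu d\nu+\chi'$, where $\nu$ is finitely supported, $\int(1+\mu^2)d|\nu|\le2\vartheta_R$, and $\|\chi'\|<2\vartheta_Re^{R/2}$. They form an open convex set. If $K_{\mu_R}$ were outside it, separation would give $\chi\ne0$ with

$$\langle\chi,K_{\mu_R}\rangle\ge2\vartheta_R\Big\{e^{R/2}\|\chi\|+\sup_\mu\frac{|\langle\chi,K_\mu\rangle|}{1+\mu^2}\Big\}.$$

Scaling $\chi$ so that the expression in braces equals one contradicts Step 1. $\blacksquare$

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

**Step 0 (Preparation).** Write $\delta=\delta_n$, $\eta=\eta_n$ and $\kappa=\kappa_P$. Condition on a pilot sample for which the bound on $\hat\kappa$ holds. Stop all sums and products just before the first $X_i$ at which a pilot bound fails. With probability $1-o(1)$ this changes nothing.

Let $E_i$ denote expectation given the pilots, $W_1,\dots,W_{i-1}$ and $X_i$. Before stopping, truncation does not increase $\varrho_i=|m^\circ(1,X_i)-m(1,X_i)|$, so $\delta\sum_i\varrho_i=o_P(H)$. The values $m$, $\mu$ and $\hat m_i$ are within $2\delta$ of one another, and so are $\hat g_i$ and $g$. Thus $|G_i|\le C\delta/\eta\to0$, and the weights are positive for large $n$. Also $\log|\mathcal A|\le C\log^2n$.

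**Step 1 (No pair gains much weight).** By the definitions of $\hat m_i$ and $S_i$,

$$\sum_{\mu,a}w_iF_i=1+\hat m_i(Z_i)^{-2}\sum_uS_i(u,Z_i)\{V_{ui}-\hat g_{iu}(Z_i)\}.$$

For every $(u,z)$ we have $S_i(g_u-\hat g_{iu})=S_i(g_u-\tilde g_u)-\delta|S_i|\le0$. So the display has $E_i$-mean at most one. Its running product equals the average of $\prod_iF_i(\mu,a)$ over $\mathcal M\times\mathcal A$, and is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-1/n$,

$$\max_a\sum_i\log F_i(m^\circ,a)\le\log(n|\mathcal M||\mathcal A|)\le(1+o(1))H.\tag{C.1}$$

**Step 2 (The likelihood offsets the quadratic term).** Fix $a$ and take $\mu=m^\circ$. Suppress the argument $X_i$, and put

$$d_i=m^\circ(1)-\hat m_i(1),\qquad y_i=\frac{\hat m_i(Z_i)}{m^\circ(Z_i)}-1,\qquad\zeta_i=G_i-\log F_i.$$

Each of $|y_i|$, $|G_i|$ and $|\zeta_i|$ is at most $C|d_i|/\eta$. Taylor expansion gives

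$$\zeta_i=\log(1+y_i)+G_i-\log(1+G_i)\le y_i-\tfrac12y_i^2+\tfrac12G_i^2+C\delta\eta^{-3}d_i^2.$$

Summing over the two values of $Z_i$ gives

$$E_iy_i=\sum_z\frac{\{m(z)-m^\circ(z)\}\{\hat m_i(z)-m^\circ(z)\}}{m^\circ(z)}\le C\delta\varrho_i,$$

$$E_iy_i^2\ge\frac{(1-C\delta)\,d_i^2}{m(0)m(1)},\qquad E_iG_i^2\le\frac{d_i^2}{m(0)m(1)}\cdot\frac{\kappa(a)^2+C\delta}{(\hat\kappa(a)+\eta)^2}.$$

Now $\kappa(a)/(\hat\kappa(a)+\eta)\le1-c\eta$ and $\delta\le\eta^5$. Hence $E_i\zeta_i\le C\delta\varrho_i-c\eta d_i^2$, and for large $n$

$$E_ie^{\eta^4\zeta_i}\le1+\eta^4E_i\zeta_i+C\eta^6d_i^2\le\exp(C\eta^4\delta\varrho_i).$$

By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$\max_a\sum_i\zeta_i\le C\delta\sum_i\varrho_i+\eta^{-4}\log(n|\mathcal A|)=o_P(H).$$

Adding (C.1) gives

$$\max_a\sum_iG_i(m^\circ,a)\le(1+o_P(1))H.\tag{C.2}$$

**Step 3 (Comparison with the true score).** The difference $\psi_t(W_i;m^\circ,\hat g_i)-\psi_t(W_i)$ is bounded by $C\delta$. Its $E_i$-mean is $(m/m^\circ-1)(g_u-\hat g_{iu})=O(\delta\varrho_i)$. By Azuma's inequality, its average over $i$ is $o_P(H/n)+O_P(\delta\sqrt{\log n/n})=o_P(H/n)$, uniformly on $T_n$. Omitting the pilot sample changes $\rho^*$ by $o_P(n^{-1/2})$. So (C.2) shows that $x_n=(n/H)(\hat\rho-\rho^*)$ satisfies

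$$\max_{a\in\mathcal A}\{a'x_n-\kappa(a)\}=o_P(1).$$

**Step 4 (All directions).** Take $a=\pm e_t$ and $a=(e_{u,z}-e_{u',z})/2$. By (A.1), $x_n$ is bounded and Lipschitz on $T_n$ up to a uniform $o_P(1)$ error.

Given any $a\in\mathbb R^{T_n}$ with $\|a\|_1\le1$, move its mass to a minimal $\epsilon$-net of $T_n$ and round its entries toward zero to obtain an element of $\mathcal A$. This changes $a'x_n$ and $\kappa(a)$ by at most $C\epsilon+o_P(1)$. Therefore $\sup_{\|a\|_1\le1}\{a'x_n-\kappa(a)\}=o_P(1)$.

By the minimax theorem, this supremum is the sup-norm distance from $x_n$ to the restriction of $\mathcal B_P$ to $T_n$. Equicontinuity of $\sqrt n(\rho^*-\rho)$, and the Lipschitz property of $\rho$ and of $\mathcal B_P$, extend the conclusion to $T$. $\blacksquare$

### C.2. Proof of Theorem 4.2

Fix $M$ and $T'$. Take any sequence $P_n\in\mathcal P_n$, and pass to a subsequence along which the covariance matrix of $\psi$ on $T'$ converges to some $\Sigma$.

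**Step 1 (The kept sample).** Only $O_P(\sqrt n)$ observations are discarded, so enough are kept with probability $1-o(1)$. Given $h$ and the pilots, the kept observations are i.i.d. with density proportional to $e^{h'\tilde\psi/\sqrt n}$ relative to $P_n$.

Let $S_n$ be $n^{-1/2}$ times the sum of $\psi-\rho$, on $T'$, over the observations used by Algorithm 3.1. The function $\tilde\psi$ is bounded and $L^2$-consistent. So the likelihood ratio of these observations is $\exp\{h'S_n-h'\Sigma h/2+o_P(1)\}$, and their law is contiguous to sampling from $P_n$. Theorem 4.1 therefore applies to them.

The remaining scores differ from the true scores by at most $C\delta_n\sqrt n/\eta_n=o(\sqrt n)$ in total. Hence

$$\sqrt n(\hat\rho^\dagger-\rho)=\sqrt n(\rho^*-\rho)+\tau b_n+o_P(1),$$

where $b_n\in\mathcal B_{P_n}$ is a function of the pilots and the used observations only.

The sum of $(\psi-\rho)/\sqrt n$ over the discarded observations has conditional mean $-\Sigma h+o_P(1)$ and conditional variance $O_P(n^{-1/2})$. The sum over the kept but unused observations is $o_P(1)$. So $\sqrt n(\rho^*-\rho)=S_n-\Sigma h+o_P(1)$ on $T'$.

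**Step 2 (Independence).** We use the diffuse-prior argument familiar from the convolution theorem. By (A.1), $b_n$ is tight. Under sampling from $P_n$, let $(b_n,S_n)$ converge in law along a further subsequence. By Le Cam's third lemma, the actual triple $(b_n,S_n,h)$ converges to some $(b,S,h)$. Its law is the product of the former limit and the law of $h$, reweighted by $e^{h'S-h'\Sigma h/2}$.

Given $(b,S)$, the vector $h$ is thus normal, with variance $(\Sigma+M^{-2}I)^{-1}$ and mean $(\Sigma+M^{-2}I)^{-1}S$. Consequently

$$S-\Sigma h=(I+M^2\Sigma)^{-1}S+\zeta,\qquad\zeta\text{ independent of }(b,S).$$

The left side is $N(0,\Sigma)$. The first term on the right has covariance $\Sigma(I+M^2\Sigma)^{-1}\preceq M^{-2}I$.

By uniform equicontinuity, the upper limit in the theorem is therefore at most $C|T'|/M$ plus a term that vanishes with the mesh of $T'$. This bound does not depend on the sequence $P_n$. A diagonal choice of $(M,T')$ finishes the proof. $\blacksquare$

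### C.3. Proof of Theorem 4.3

**Step 1 (Least favorable scores).** For a bounded $\ell(W_0)$ with $E_0[\ell\mid X_0]=0$ and $E_0\ell^2\le1$, define

$$b^\ell(u,z)=-2E_0\big[E_0(\ell\mid Z=z,X_0)\operatorname{Cov}_0(\ell,V_u\mid Z=z,X_0)\big].$$

By Cauchy–Schwarz, these functions are uniformly bounded and uniformly Lipschitz. Let $v=m_0(0,X_0)m_0(1,X_0)$. For a direction $a$ and a cell $A$, put

$$\ell'=1_A\{Z-m_0(1,X_0)\},\qquad\ell''=1_A\frac{(2Z-1)\,v}{m_0(Z,X_0)^2}\{V_Z^a-E_0(V_Z^a\mid Z,X_0)\}.$$

These are orthogonal, with squared norms $E_0[1_Av]$ and $E_0[1_Av\,\kappa_{P_0}(a,X_0)^2]$. When both norms are positive, take $\ell=(\ell'/\|\ell'\|-\ell''/\|\ell''\|)/\sqrt2$. Since $\ell'=1_A(2Z-1)v/m_0(Z,X_0)$, substitution gives

$$a'b^\ell=\frac{\|\ell''\|}{\|\ell'\|}=\Big(\frac{E_0[1_Av\,\kappa_{P_0}(a,X_0)^2]}{E_0[1_Av]}\Big)^{1/2}.$$

By martingale convergence, the supremum of this expression over cells is $\kappa_{P_0}(a)$. Separation on finite subsets of $T$, together with the uniform Lipschitz bound, shows that the closed convex hull of zero and these $b^\ell$ contains $\mathcal B_{P_0}$.

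By a diagonal argument it is thus enough to realize $(1-\epsilon)\bar b$, where $\epsilon\in(0,1)$ is fixed and $\bar b$ is a fixed finite convex combination of zero and these $b^\ell$.

**Step 2 (The prior).** From the added controls, form $s'=s-\lceil\sqrt s\rceil$ disjoint blocks of size $J'=\lfloor J/s\rfloor$. Then $\log J'\sim\log p$. Assign a score $\ell_k$ to block $k$, in the proportions that define $\bar b$, up to rounding. Draw one index $j_k$ uniformly from each block, independently. Put $\omega^2=2(1-\epsilon)\log p/n$.

Let $W_0$ have its law under $P_h$. Given $W_0$, let the $\xi_j$ be independent signs, with mean $\omega\ell_k(W_0)$ if $j=j_k$ and mean zero otherwise.

**Step 3 (Indistinguishability).** Condition on the sample of $W_0$. With probability $1-o(1)$, each of the finitely many scores has empirical second moment at most $1+o(1)$.

Relative to $P_h$, the likelihood ratio $\bar Q$ of block $k$ is the average of $J'$ i.i.d. variables $Q_j=\prod_i\{1+\omega\ell_k(W_{0i})\xi_{ij}\}$ with mean one. Since $\omega\to0$,

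$$EQ_j^{1+\epsilon}\le\exp\{\epsilon(1+\epsilon)(1+o(1))\,n\omega^2/2\}=p^{\epsilon-\epsilon^3+o(1)}.$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum_jx_j|^r\le2\sum_jE|x_j|^r$ for independent centered $x_j$ and $1\le r\le2$. It gives $E|\bar Q-1|^{1+\epsilon}\le p^{-\epsilon^3+o(1)}$. The blocks are conditionally independent, so the conditional total variation distance is at most $sp^{-c}\to0$.

**Step 4 (Membership in the model).** Put $U=\omega\sum_k\xi_{j_k}\ell_k$, viewed as a function of $(Z,D,Y)$ for fixed $X$. Group together the blocks that share a score, and let $\bar U$ be the sum over groups of $\omega|\sum_k\xi_{j_k}|$. Then $|U|\le C\bar U$. By Hoeffding's inequality, every fixed $L^r$ norm of $\bar U$ is $O(\sqrt{H/n})$, and the event $\mathcal E=\{\bar U\le(H/n)^{2/5}\}$ has probability $1-o(n^{-2})$ given $W_0$.

By Bayes' rule, the density of $(Z,D,Y)$ given $X$, relative to $P_h$, is proportional to $\prod_k(1+\omega\xi_{j_k}\ell_k)$. On $\mathcal E$ it equals $1+U+O(\bar U^2+H/n)$. Therefore

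$$\begin{aligned}m(z,X)/m_h(z,X_0)-1&=E_0(U\mid Z=z,X_0)+O(\bar U^2+H/n),\\ g_u(z,X)-g_{h,u}(z,X_0)&=\operatorname{Cov}_0(U,V_u\mid Z=z,X_0)+O(\bar U^2+H/n).\end{aligned}\tag{C.3}$$

Here $\xi$ is held fixed on the right, and the subscript $h$ refers to $P_h$. The regressions under $P_h$ and $P_0$ differ by $O(n^{-1/2})=O(H/n)$.

The form of $\ell'$ now gives, for bounded constants $c_k$ and the cells $A^{(k)}$ attached to the scores,

$$\operatorname{logit}m(1,X)=\operatorname{logit}m_0(1,X_0)+\omega\sum_kc_k\,\xi_{j_k}1(X_0\in A^{(k)})+O(\bar U^2+H/n).$$

This expansion has at most $s$ terms. If the cells are the finitely many values of $X_0$, the second line of (C.3) gives a linear expansion of each $g_u(z,\cdot)$ with at most $s$ terms.

Finally, condition each law on $\mathcal E$. This event depends only on $X$, so the regressions are unchanged. The law of the sample changes by $o(1)$ in total variation, and $\rho$ changes by $o(n^{-2})$. For large $n$ the conditioned laws belong to $\mathcal P_n(P_0)$.

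**Step 5 (The shift in the target).** Before conditioning, $W_0$ has its law under $P_h$. Thus

$$E[(m/m_h)(g_u-g_{h,u})]=E[1(Z=z)(V_u-g_{h,u})/m_h]=0,$$

with all regressions evaluated at $z$. Consequently

$$\rho(P)(u,z)-\rho(P_h)(u,z)=-E[(m/m_h-1)(g_u-g_{h,u})].$$

Insert (C.3). The remainders contribute $O((H/n)^{3/2})$. Distinct blocks have $E[\xi_{j_k}\xi_{j_{k'}}\mid X_0]=O(\omega^2)$, so their cross terms contribute $O(s^2\omega^4)=o(H/n)$. The diagonal terms give

$$\tfrac12\omega^2\sum_kb^{\ell_k}+o(H/n)=\frac Hn\{(1-\epsilon)\bar b+o(1)\},$$

uniformly on $T$. $\blacksquare$

### C.4. Proofs of Corollaries 4.1 and 4.2

By Theorem 4.1, $(n/H)(\hat\rho-\rho)$ is asymptotically tight with continuous limits. Assumption 4.3 then gives, uniformly in $q$,

$$|\phi_q(\hat\rho)-\Delta_q|\le|a_q'(\rho^*-\rho)|+\{\kappa_P(a_q)+o_P(1)\}H/n.$$

Corollary 4.1 follows from the Gaussian approximation for $\rho^*$. The slack $\epsilon H/n\ge c\epsilon/\sqrt n$ absorbs all approximation and estimation errors.

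We turn to Corollary 4.2. On $\mathcal P_n(P_0)$, the law of $\mathbb G_P$ and the set $\mathcal B_P$ converge uniformly to their values at $P_0$. The upper bounds in (a) and (c) therefore follow from Theorem 4.2 when $\tau<\infty$. The upper bound in (a) follows from Theorem 4.1 when $\tau=\infty$.

Choose $b\in\mathcal B_{P_0}$ with $a'b=\kappa$. Theorem 4.3, applied to $h=0$ and $\pm b$, gives two mixtures that are asymptotically indistinguishable from $P_0$. Their targets are $\Delta(P_0)\pm(\kappa+o(1))H/n$. This proves (b), and the lower bound in (a) when $\tau=\infty$.

Now let $\tau<\infty$ and $B=\tau\kappa$. Take $h=t\,a'(\psi-\rho)/\sigma^2$, with $t\sim N(0,M^2)$, and choose the sign of $b$ by a fair coin. Then $\sqrt n\{\Delta-\Delta(P_0)\}=t\pm B+o_P(1)$. By Theorem 4.3 and local asymptotic normality, the posterior of $t$ is asymptotically normal with variance $\sigma_M^2=(\sigma^{-2}+M^{-2})^{-1}$, and the sign remains an independent fair coin.

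Let $\mathcal N$ be standard normal. For $r\ge B$, the limiting average coverage of any interval of half-length $r/\sqrt n$ is at most

$$\sup_y\tfrac12\sum_\pm\Pr(|\sigma_M\mathcal N+y\pm B|\le r)=\sup_y\tfrac12\sum_\pm\Pr(|\sigma_M\mathcal N+y|\le r\pm B).$$

The right side is maximized at $y=0$, where it equals $\Pr(|\sigma_M\mathcal N+B|\le r)$. Since $\alpha<1/2$, we have $\sigma\,\mathrm{cv}_\alpha(B/\sigma)>B$. Letting $M\to\infty$ rules out every smaller $r$ and proves (a).

For (c), fix $b\in\mathcal B_{P_0}$ and put $L_b(x)=\frac12\{L(x+\tau b)+L(x-\tau b)\}$. This function is continuous, convex and symmetric. By Theorem 4.3, for each $h$, the maximal risk under $L\wedge2K$ is at least the risk under $L_b\wedge K$ at $P_h$, less $o(1)$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting maximal risk over finite sets of $h$ from below by the expected loss of the efficient Gaussian limit. It applies to continuous losses with convex symmetric sublevel sets, and gives $E[L_b(\mathbb G_{P_0})\wedge K]$. As $K\to\infty$ this tends to $EL(\mathbb G_{P_0}+\tau b)$, by symmetry. $\blacksquare$

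## Appendix D. Proof of Theorem 5.1

On $\mathcal G_n$ we have $\Delta=\theta-2\beta'\gamma+o(H/n)$. Below, $Y$, $\bar Z$, $U$ and $X_j$ denote sample vectors in $\mathbb R^n$.

**Step 1 (Upper bound).** Let $\hat\theta=2\bar Z'Y/n$, so that $\hat\theta\sim N(\theta,4/n)$. The residual $\hat U=Y-\hat\theta\bar Z/2$ is orthogonal to $\bar Z$. Given $(Z,Y)$, the $2p$ statistics

$$y_j^\pm=X_j'\big(\hat U/\|\hat U\|\pm\bar Z/\sqrt n\big)/\sqrt2$$

are independent and normal, with variance one and means

$$\mu_j^\pm=\big[\|\hat U\|\beta_j\pm\sqrt n\{\gamma_j+\beta_j(\hat\theta-\theta)/2\}\big]/\sqrt2.$$

Put $x_j^\pm=n(\beta_j\pm\gamma_j)^2/4$. Then $\sum_j(x_j^+-x_j^-)=n\beta'\gamma$, and $\sum_j|(\mu_j^\pm)^2/2-x_j^\pm|=o_P(\sqrt n)$.

Fix $k<\pi/4$ and take $\chi$ from Lemma B.1 with $A=R/(2k)$. Define

$$\hat\Delta=\hat\theta-\frac2n\sum_j\{\chi(y_j^+)-\chi(y_j^-)\}.$$

The conditional variance of the sum is at most

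$$Cpe^{-R}+se^{CA}+C\sum_{j,\pm}(\mu_j^\pm)^2=Cs^2+s^{1+o(1)}+o_P(n)=o_P(H^2).$$

Irrelevant controls contribute zero to its conditional mean. The others are handled by the first bound of Lemma B.1, with total error $O(s\sqrt A)=o(H)$. Hence

$$\hat\Delta-\Delta=\hat\theta-\theta+\frac2n\sum_j(x_j^+\wedge A-x_j^-\wedge A)+o_P(H/n).$$

The sum on the right is deterministic and at most $sA$ in absolute value. As $k\uparrow\pi/4$, $sA/H\to1$. This proves the upper bound.

**Step 2 (Two priors).** Fix $\epsilon\in(0,1)$, and take $\mu_R$ and $\nu_R=\nu_R^+-\nu_R^-$ from Lemma B.2. Put $p'=\lfloor p/2\rfloor$ and $\omega=(1-\epsilon)s/p'$.

Let $\pi_1$ be $\omega$ times the sum of $\nu_R^-$ and a unit mass at $\mu_R$, and let $\pi_0=\omega\nu_R^+$. Complete both to probability measures by adding mass at zero, and symmetrize them. Their Gaussian mixtures have densities at least $1/2$ relative to $N(0,1)$. By Lemma B.2, the chi-square distance between the two mixtures is

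$$O(\omega^2)\{o(e^R)+1\}=o(1/p).\tag{D.1}$$

Split $2p'$ of the controls into two halves. Set $(\beta_j,\gamma_j)=(1-\epsilon)\mu_j(1,1)/\sqrt{2n}$ in the first half and $(1-\epsilon)\mu_j(1,-1)/\sqrt{2n}$ in the second. Under the prior $\Pi_+$, draw the $\mu_j$ independently from $\pi_1$ in the first half and from $\pi_0$ in the second. Under $\Pi_-$, interchange $\pi_0$ and $\pi_1$.

The draws that come from $\nu_R^\pm$ have expected number $o(s)$ and expected sum of squares $o(s)$. So with probability $1-o(1)$ the law belongs to $\mathcal G_n$, and under $\Pi_\pm$

$$\Delta=\theta\mp\{2(1-\epsilon)^4+o_P(1)\}H/n.$$

**Step 3 (Lower bound).** Given $(Z,Y)$ and $\theta$, the column $X_j$ is $N(\mu_jv,I_n)$, where $v=(1-\epsilon)(U\pm\bar Z)/\sqrt{2n}$ according to its half. With probability $1-o(1)$ we have $\|v\|\le1$. The column can then be simulated from one observation $y\sim N(\mu_j,1)$, as $vy+N(0,I-vv')$. By (D.1), the conditional laws of $X$ under $\Pi_+$ and $\Pi_-$ are $o(1)$ apart in total variation.

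Changing $\theta$ from $0$ to $t/\sqrt n$ changes the conditional law of $X$ by Kullback–Leibler divergence $\|\beta\|^2t^2/8=o(1)$. Thus, given $(Z,Y)$, the controls are asymptotically uninformative about both $t$ and the choice of prior.

What remains is the observation $\sqrt n\,\hat\theta\sim N(t,4)$. The argument for Corollary 4.2(a) applies with $\sigma=2$ and $\kappa=2(1-\epsilon)^4$. Let $\epsilon\downarrow0$. $\blacksquare$

## References

Armstrong, T. B., and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Belloni, A., V. Chernozhukov, I. Fernández-Val, and C. Hansen (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica* 85; arXiv:1311.2645.

Cai, T. T., and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma, and V. Syrgkanis (2021). Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398.

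Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hu, H., and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.

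Javanmard, A., and A. Montanari (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46.

Liu, L., X. Wang, and Y. Wang (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Luedtke, A. R., and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Polyanskiy, Y., and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics* 43.

van der Vaart, A. W., and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

von Bahr, B., and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

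Vovk, V., A. Takemura, and G. Shafer (2005). Defensive forecasting. *Proceedings of AISTATS*.

Wang, Y., and R. D. Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics* 52.

Wüthrich, K., and Y. Zhu (2023). Omitted variable bias of Lasso-based inference methods: a finite sample analysis. *Review of Economics and Statistics* 105.
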